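# On the Information Velocity of Uncoded and Linear Relaying over a Tandem of Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang showed that $m=\Theta(k^\rho)$ bits, $\rho<1/2$, can cross $k$ binary erasure channels at the optimal information velocity with no feedback and no coding. We ask how far one can go without coding, and how much linear coding adds. Call a scheme *uncoded* if every node only copies symbols, choosing them from the time and its incoming erasure pattern. For erasure probabilities bounded away from $0$ and $1$ and error probability $\xi\to0$, we show that uncoded schemes attain the optimal velocity if and only if $h=m\ln(m^2/\xi)$ is $o(k)$. Their minimum delay then exceeds the mean single-bit delay by $(1+o(1))\sqrt{2V_kh}$, where $V_k$ is the variance of that delay. The barrier is thus $k/\ln k$ rather than $\sqrt k$, and coding at the two ends does not move it. For identical links we also find the exact uncoded velocity when $h$ is proportional to $k$. Finally, suppose that all nodes apply linear maps chosen from their local erasure patterns, with or without one-hop feedback. The velocity is then zero whenever $m\ln(1/\xi)=\omega(k\ln k)$. On identical links, nonlinear schemes are known to keep the optimal velocity whenever $m+\ln(1/\xi)=o(k)$.

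## I. Introduction

When a message must cross many noisy hops, its delay depends on the number of hops as much as on their capacity. Information velocity (IV) [2] measures this effect. It is the limiting ratio of the number of hops $k$ to the time needed for reliable delivery. On a fixed tandem of erasure links, linear codes achieve capacity [3]. Much less is known about the processing that relays need when the tandem is long.

For binary symmetric channels, Rajagopalan and Schulman [4] obtained a positive IV using tree codes. Ling and Scarlett [5] used recursive decoding to deliver $m$ bits in time $O(m+k)$. Scarlett [6] recently proved that, on identical discrete memoryless links, $o(k)$ bits with error probability $e^{-o(k)}$ travel as fast as one bit. All of these results allow relays that inspect and decode what they receive.

Erasure links admit simpler schemes. Domanovitz, Philosof and Khina [7] studied retransmission with feedback. Chen and Wang [1] showed that, without feedback, it suffices to space the bits apart at the source and let each relay forward the last symbol it received. This *bit-separation* scheme attains the optimal IV for $m=\Theta(k^\rho)$, $\rho<1/2$, also on heterogeneous links. To reach larger messages they give every node global state information (GSI). They also observe that the earlier coded schemes lose time by mixing bits.

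By [6], $\sqrt k$ is not a limit of the network. It could still be the limit of forwarding, which leads to our question: *how many bits can move at full speed if nodes may only copy symbols, or only add them?* We give three answers.

1. We determine the delay of the best uncoded scheme, including the leading constant of its excess over the mean single-bit delay. Sending $m$ bits at error probability $\xi$ costs what the Chernoff bound charges one bit at error probability $(\xi/m^2)^m$. As a consequence, the optimal IV is attained for every $\rho<1$ on heterogeneous links, a case covered by neither [1] nor [6].
2. With copying relays, no end-to-end code attains the optimal IV unless $m=o(k/\ln k)$.
3. Linear coding, even with one-hop feedback, extends the range of positive velocity by at most a logarithmic factor when $\xi$ is polynomially small or smaller. Message size and reliability *multiply* in the constraint for linear schemes, whereas they *add* for general ones. To our knowledge, this is the first result showing that the optimal IV of an erasure tandem can require nonlinear processing.

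*Remark 1.1 (Related ideas).* The wave-front viewpoint is taken from [1]. Overlapping retransmission windows along a route are used in industrial wireless scheduling [8], [9]. Our contribution on that side is the tuning for a long pipeline and the proof of optimality. Appendix C adapts the all-erased-block argument behind logarithmic bounds for line networks [10], [11]. Linear codes are known to be insufficient for the capacity of certain other networks [12], [13]. The nested spans in Appendix D resemble rank concentration in polynomial identity testing [14].

## II. Problem Formulation and Preliminaries

We use the model of [1]. Hop $i\in\{0,\dots,k-1\}$ joins node $i$ to node $i+1$. In slot $n$ its input is $X_i[n]\in\mathbb F_2$. Its output $Y_i[n]$ equals $X_i[n]$ if $S_i[n]=1$ and is an erasure if $S_i[n]=0$. The states are independent, with $\mathsf P\{S_i[n]=0\}=\epsilon_i$. For convenience they are defined for all $n\in\mathbb Z$.

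Node $0$ holds a uniform message $M=(b_0,\dots,b_{m-1})$, independent of the states. Relays are strictly causal, and node $k$ decodes after slot $t$. Nodes share the slot index, and a scheme may depend on $k$, $m$ and $\{\epsilon_i\}$.

**Assumption 2.1.** There are constants with $0<\epsilon_-\le\epsilon_i\le\epsilon_+<1$ for all $i$. When we discuss velocities, we also assume that $\zeta=\lim_k\frac1k\sum_{i<k}(1-\epsilon_i)^{-1}$ exists.

**Definition 2.2 (Uncoded schemes).** A scheme is *uncoded* if the following hold.

- The source sends message bits or constants on a fixed schedule.
- For $i\ge1$, $X_i[n]$ is a constant or a copy of an unerased $Y_{i-1}[n']$ with $n'<n$. The choice depends only on $i$, $n$ and $S_{i-1}[1:n-1]$.
- Each estimate $\hat b_j$ is a constant or a copy of an unerased symbol from the last hop. The choice depends only on $j$ and $S_{k-1}[1:t]$.

Memory is unlimited, and symbols may be duplicated and reordered. Bit separation is an uncoded scheme.

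**Definition 2.3 (Linear schemes).** A scheme is *linear* if "a constant or a copy" is replaced above by an affine function over $\mathbb F_2$ of the available symbols (of $M$, at the source). Its coefficients are subject to the same restrictions as the choices above. In a *linear scheme with feedback*, the coefficients of $X_i[n]$ may also depend on $S_i[1:n-1]$.

Reading a header, as in practical network coding, is not linear in this sense, because it makes the operation depend on received values. Randomization is useless in each class, since the random choices can be fixed.

Let $t^{\rm unc}\ge t^{\rm lin}\ge t^{\rm lin,fb}$ be the least delays at which these three classes achieve $\mathsf P\{\hat M\ne M\}<\xi$. The parameters $m$ and $\xi$ may depend on $k$. The IV of a class is the $\liminf$ of $k$ divided by its least delay. If $\xi\to0$, no scheme has IV above $1/\zeta$ [1, Theorem 3.3].

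Let $G_i$ be independent geometric variables on $\{1,2,\dots\}$ with mean $1/(1-\epsilon_i)$. Their sum is the time at which a single bit can first reach node $k$. Put

$$\lambda_i(\theta)=\ln\mathsf E e^{\theta G_i}=\ln\frac{(1-\epsilon_i)e^\theta}{1-\epsilon_ie^\theta},\qquad \Lambda=\sum_{i<k}\lambda_i,\qquad \mu_k=\Lambda'(0),\qquad V_k=\Lambda''(0).$$

The Chernoff bound on the excess delay at level $e^{-h}$ is

$$\tau_k(h)=\inf_{0<\theta<\ln(1/\max_i\epsilon_i)}\frac{\Lambda(\theta)-\theta\mu_k+h}{\theta}.\tag{1}$$

Let $\psi(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)=\int_0^\theta s\Lambda''(s)\,ds$. The infimum in (1) is attained at the unique $\theta$ with $\psi(\theta)=h$. Since $\Lambda(\theta)\ge\theta\mu_k$, at this $\theta$ we have, for $0<\delta<1$,

$$\tau_k(h)=\Lambda'(\theta)-\mu_k\ge h/\theta,\qquad \tau_k((1-\delta)h)\ge(1-\delta)\tau_k(h).\tag{2}$$

Fix $\bar\theta<\ln(1/\epsilon_+)$. On $[0,\bar\theta]$, the $\lambda_i$ and their first three derivatives are uniformly bounded, and the $\lambda_i''$ are uniformly positive. Hence

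$$\psi(\theta)=\Theta(k\theta^2),\qquad \Lambda(\theta)-\theta\mu_k=\Theta(k\theta^2)\qquad(0\le\theta\le\bar\theta).\tag{3}$$

Positive constants $c,C$ depend only on $\epsilon_\pm$ and $\bar\theta$, unless stated otherwise. Throughout,

$$\ell=\ln(m^2/\xi),\qquad h=m\ell,\qquad \ell_0=\ln(1/\xi).$$

## III. Main Results

Assumption 2.1 is in force in this section.

**Theorem 3.1 (Delay of uncoded relaying).** Let $\xi\to0$. Suppose that $h=o(k)$, or that the links are identical and $h=O(k)$. Then

$$t^{\rm unc}=\mu_k+(1+o(1))\,\tau_k(h).$$

When $h=o(k)$, we have $\tau_k(h)\sim\sqrt{2V_kh}$.

*Proof sketch.* For achievability, each bit receives a window on each hop, and the windows advance slightly more slowly than a free wave front (Section IV). For the converse, we show that every uncoded scheme implicitly reserves disjoint sets of slots for the $m$ bits. One slow wave front then blocks all these sets at once, while their failures are independent. There is room for $m$ disjoint such fronts, which explains the second factor of $m$ in $m^2/\xi$. See Appendix B.

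**Corollary 3.2 (IV of uncoded relaying).** Let $\xi\to0$.

(a) The uncoded IV equals $1/\zeta$ if and only if $m\ln(m/\xi)=o(k)$.

(b) If $\epsilon_i\equiv\epsilon$ and $h/k\to\beta\in(0,\infty)$, the uncoded IV is the unique $v\in(0,1-\epsilon)$ with

$$v\ln\frac v{1-\epsilon}+(1-v)\ln\frac{1-v}{\epsilon}=\beta v.\tag{4}$$

If instead $h/k\to\infty$, it is zero.

For example, $m\sim\alpha k/\ln k$ and $\xi=k^{-o(1)}$ give $\beta=2\alpha$. In the regime $m=\Theta(k^\rho)$, part (a) allows every $\rho<1$ and exactly the error probabilities $e^{-o(k^{1-\rho})}$. The corresponding ranges in [1] are $\rho<1/2$ and $e^{-o(k^{1-2\rho})}$.

The next theorem shows that the barrier $k/\ln k$ is caused by the relays.

**Theorem 3.3 (Coding at the ends).** Let the relays be as in Definition 2.2. Let the encoder and decoder be arbitrary, and give the decoder GSI. For large $k$, error probability below $1/8$ at delay $t$ requires

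$$m\le C\,\frac{(t-\mu_k)^++k^{2/3}}{\ln k}.$$

Thus velocity $1/\zeta$ requires $m=o(k/\ln k)$.

See Appendix C for the proof. We next allow every node to mix symbols.

**Theorem 3.4 (Linear relaying).** For large $k$, all $m\ge 1$ and all $\xi\le1/16$,

$$t^{\rm lin,fb}\ \ge\ c\,\min\Big\{\sqrt{km\ell_0},\ \frac{m\ell_0}{\ln k}\Big\}.\tag{5}$$

In particular, the linear IV is zero if $m\ell_0=\omega(k\ln k)$, with or without feedback. If $m\le k$, $\ell_0\le k$ and $m\ell_0\ge k\ln^2k$, then $t^{\rm lin}$ and $t^{\rm lin,fb}$ are both $\Theta(\sqrt{km\ell_0})$.

*Proof sketch.* A very reliable linear scheme survives erasure bursts on any $r$ hops, for a large $r$. By linearity it also decodes all sums of the resulting signals. Consider the span of the signals produced by at most $s$ bursts. Either this span grows quickly with $s$, which uses many slots, or it nearly stops growing. In the second case most of the message is delayed as if a burst occurred at every stage. See Appendix D, and Section IV-C for the upper bound.

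To compare the classes, take identical links, $m=\Theta(k^\rho)$ and $\ell_0=\Theta(k^\gamma)$ with $\rho,\gamma\in(0,1)$. The resulting velocities are as follows.

| | Uncoded | Linear, with or without feedback | Unrestricted [6] |
|---|---|---|---|
| $\rho+\gamma<1$ | $1-\epsilon$ | $1-\epsilon$ | $1-\epsilon$ |
| $\rho+\gamma>1$ | $0$ | $0$ | $1-\epsilon$ |

*Remark 3.5.* The GSI-control scheme of [1] also does nothing but copy symbols, yet it has positive velocity for $m=\alpha k$ with exponentially small error. By (5), no linear scheme with only one-hop feedback can do this. We leave a logarithmic gap for linear schemes. In particular, (5) does not exclude a positive velocity when $m=\alpha k$ and $\xi$ is only polynomially small.

## IV. Achievability

Under bit separation, the wave fronts of different bits fluctuate by about $\sqrt k$, so they must start that far apart. We instead hold each front back to a timetable that is slightly slower than its natural speed. A front that falls behind then drifts back towards its timetable.

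### A. The windowed scheme

Fix $\theta>0$ with $\Lambda(\theta)<\infty$, and an integer $L\ge1$. Let

$$a_i=\Big\lceil\theta^{-1}\sum_{l<i}\lambda_l(\theta)\Big\rceil .$$

*Window $j$ of hop $i$* consists of the slots $a_i+jL+1,\dots,a_i+(j+1)L$.

- The source sends $b_j$ throughout window $j$ of hop $0$.
- During window $j$ of hop $i$, relay $i$ sends the last unerased symbol received so far in window $j$ of hop $i-1$. If there is none, it sends $0$.
- The destination takes $\hat b_j$ to be the last unerased symbol in window $j$ of hop $k-1$, or $0$ if there is none.

Nodes send $0$ outside their windows. The scheme is uncoded. When $a_i-a_{i-1}\le L$, relay $i$ stores only two data bits, but unlike the relays of [1] it uses the clock.

**Proposition 4.1.** For any alphabet and any erasure probabilities in $[0,1)$, the windowed scheme has delay at most $\Lambda(\theta)/\theta+mL$. Its error probability is at most

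$$m\big(1+\Lambda(\theta)-\theta\mu_k+2\theta\sqrt{V_k}\big)\exp\big(1+\theta+\max_i\lambda_i(\theta)-\theta L\big).$$

The proof is in Appendix A.

### B. The upper bound in Theorem 3.1

Choose $\theta$ with $\psi(\theta)=h$. If $h=o(k)$, then $\theta\to0$ by (3). If the links are identical, take $\epsilon_\pm=\epsilon$. Then $\psi(\theta)/k$ does not depend on $k$ and diverges as $\theta\uparrow\ln(1/\epsilon)$. Under either hypothesis, $\theta$ therefore stays below a fixed $\bar\theta<\ln(1/\epsilon_+)$.

By (3), the error bound in Proposition 4.1 is at most $Cmh\,e^{-\theta L}=Cm^2\ell\, e^{-\theta L}$. It is below $\xi$ for $L=\lceil(\ell+\ln(2C\ell))/\theta\rceil$. Since $\ell\to\infty$, the delay is at most

$$\frac{\Lambda(\theta)+h}{\theta}+\frac{m(\ln(2C\ell)+\theta)}{\theta}=\mu_k+\tau_k(h)+o(h/\theta).$$

By (2), this equals $\mu_k+(1+o(1))\tau_k(h)$.

If $\theta\to0$, then $\psi(\theta)\sim V_k\theta^2/2$ and $\Lambda'(\theta)-\mu_k\sim V_k\theta$. Hence $\tau_k(h)\sim\sqrt{2V_kh}$. ∎

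### C. The upper bound in Theorem 3.4

Group the message into packets of $w=\lceil\sqrt{m\ell_0/k}\rceil$ bits. The hypotheses give $w\le m$, $w\le\ell_0$ and $\ell_0\ge\ln^2k$.

A random binary linear code with dimension $w$ and length $N$ fails on a BEC$(\epsilon_+)$ with probability at most $2^w((1+\epsilon_+)/2)^N$. So some code with $N=O(w)$ fails with probability at most $e^{-2w}$ on every hop. Failure depends only on the erasure pattern, and decoding is linear given that pattern.

Using this code on every hop produces a tandem of packet-erasure links. Apply the windowed scheme to the packets with $\theta=w$. Then $\lambda_i(\theta)\le2w$, and the error bound is at most $k^{O(1)}e^{3w-wL}$. Thus $L=O(\ell_0/w)$ suffices. The overall scheme is linear, and its delay is at most

$$N\big(2k+\lceil m/w\rceil L\big)=O(kw+m\ell_0/w)=O\big(\sqrt{km\ell_0}\big).\qquad∎$$

## V. Numerical Comparison

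Take $\epsilon=1/2$, $k=10^6$ and $\xi=10^{-3}$, so that the optimal IV is $0.5$. The table shows the ratio $k/t$ guaranteed by [1, Proposition 4.1] and by our Proposition 4.1. The last column is the asymptotic prediction (4) with $\beta=h/k$.

| $m$ | Bit separation | Windowed scheme | $(\theta,L)$ | Formula (4) |
|---|---|---|---|---|
| $10^2$ | $0.21$ | $0.48$ | $(0.04,\,504)$ | $0.48$ |
| $10^3$ | $0.03$ | $0.43$ | $(0.13,\,194)$ | $0.43$ |
| $10^4$ | $0.003$ | $0.29$ | $(0.33,\,92)$ | $0.31$ |

## Appendix A. Proof of Proposition 4.1

Since $\lambda_{k-1}(\theta)\ge\theta$, the delay $a_{k-1}+mL$ is at most $\Lambda(\theta)/\theta+mL$.

Fix $j$ and shift time by $jL$. Put $Q_0=0$. Given $Q_i$, let $a_i+Q_i+G_i$ be the first unerased slot of hop $i$ after slot $a_i+Q_i$, and set

$$Q_{i+1}=\big(Q_i+G_i-(a_{i+1}-a_i)\big)^+.$$

The lag $Q_i$ depends only on earlier hops, so these $G_i$ are independent geometric variables as in Section II.

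Suppose that the slots $a_i+Q_i+1,\dots,a_i+L$ of hop $i$ all carry $b_j$, and that $Q_i+G_i\le L$. From slot $a_i+Q_i+G_i$ onwards, the last symbol that node $i+1$ has received in this window is $b_j$. So the slots $a_{i+1}+Q_{i+1}+1,\dots,a_{i+1}+L$ of the next hop all carry $b_j$. By induction, $\hat b_j=b_j$ unless $Q_i+G_i>L$ for some $i$.

In that case, unrolling the recursion gives an index $i'\le i$ with $\sum_{l=i'}^{i}G_l>L+a_i-a_{i'}$. Define

$$Z_i=\sum_{l<i}\big(\theta G_l-\lambda_l(\theta)\big),\qquad y=\theta(L-1)-\max_l\lambda_l(\theta).$$

The definition of $a_i$ then gives $Z_{i+1}-Z_{i'}>y$.

We may take $i'$ to minimize $Z$ on $\{0,\dots,i\}$. For integers $r\ge0$, let $\nu_r$ be the first index with $Z\le-r$. With $r=\lfloor-Z_{i'}\rfloor$, we have $\nu_r\le i'$ and $Z_{i+1}-Z_{\nu_r}>y-1$.

The process $e^{Z_i}$ is a positive martingale. Applying its maximal inequality from each stopping time $\nu_r$ gives

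$$\mathsf P\{\hat b_j\ne b_j\}\le e^{1-y}\sum_{r\ge0}\mathsf P\{\nu_r\le k\}\le e^{1-y}\big(1+\mathsf E[-\min_iZ_i]\big).$$

Each term $\lambda_l(\theta)-\theta\mathsf EG_l$ is nonnegative. Doob's $L^2$ inequality therefore gives

$$\mathsf E[-\min_i Z_i]\le\Lambda(\theta)-\theta\mu_k+2\theta\sqrt{V_k}.$$

A union bound over $j$ completes the proof. ∎

## Appendix B. Converse: Proof of Theorem 3.1 and Corollary 3.2

A *journey* is a sequence $1\le n_0<\dots<n_{k-1}\le t$ with $S_i[n_i]=1$ for all $i$. We first extract deterministic slot reservations from an arbitrary uncoded scheme.

**Lemma B.1.** Suppose that an uncoded scheme has error probability below $\xi$. There are pairwise disjoint deterministic sets $A^0,\dots,A^{m-1}$ of pairs $(i,n)$ such that, with probability at least $1-4\xi$, every $A^j$ contains a journey.

*Proof.* Trace $X_i[n]$ back through the copying operations. Give it the label $j$ if it comes from $b_j$, and the label $\bot$ if it comes from a constant. This label depends only on $S_0,\dots,S_{i-1}$. Let $A^j$ be the set of $(i,n)$, $1\le n\le t$, whose label equals $j$ with probability greater than $1/2$. These sets are disjoint.

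Now trace $\hat b_j$ back. Let $N_i^j$ be the slot it uses on hop $i$, with $N_i^j=\bot$ if the trace has already ended at a constant. This variable depends only on $S_i,\dots,S_{k-1}$.

Let $\mathcal E$ be the event that $(i,N_i^j)\notin A^j$ for some $i,j$. Outside $\mathcal E$, each trace is a journey in its own set $A^j$. On $\mathcal E$, let $I$ be the largest such $i$, and let $J$ be the least corresponding $j$.

The event $\{I=i,\ J=j,\ N_i^j=n\}$ depends only on $S_i,\dots,S_{k-1}$, so it is independent of the labels on hop $i$. Given this event, $\hat b_j$ is a constant or a different message bit with probability at least $1/2$. In that case it is wrong with probability $1/2$. Hence $\xi>\mathsf P(\mathcal E)/4$. ∎

The next lemma is a standard tube estimate. Put $x_i=\sum_{l<i}\lambda_l'(\theta)$.

**Lemma B.2.** There are constants $B_0$ and $C$ such that, for $0<\theta\le\bar\theta$ and $B\ge B_0$,

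$$\pi:=\mathsf P\Big\{\Big|\sum_{l<i}G_l-x_i\Big|\le B\ \text{ for all }i\le k\Big\}\ge\exp\big(-\psi(\theta)-\theta B-C(1+k/B^2)\big).$$

*Proof.* Let $\mathsf Q$ have density $\exp(\theta\sum_lG_l-\Lambda(\theta))$ with respect to $\mathsf P$. On the event in question, this density is at most $e^{\psi(\theta)+\theta B}$. It remains to bound the $\mathsf Q$-probability of the event.

Under $\mathsf Q$, the variables $G_l-\lambda_l'(\theta)$ are independent and centered. Their third absolute moments are uniformly bounded, and their variances lie in a fixed interval $[\sigma_-^2,\sigma_+^2]\subset(0,\infty)$.

Divide them into blocks of length $\lfloor B^2/(32\sigma_+^2)\rfloor$. By Kolmogorov's inequality, the partial sums within a block stay in $[-B/2,B/2]$ with probability at least $7/8$. By the Berry–Esseen theorem, the sum over a full block has either prescribed sign with probability at least $1/4$, once $B_0$ is large.

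So a walk that starts a block in $[-B/2,B/2]$ stays in $[-B,B]$ and ends the block in $[-B/2,B/2]$ with probability at least $1/8$. The last block needs no sign condition. Multiplying over the $O(1+k/B^2)$ blocks proves the lemma. ∎

Enlarge $B_0$ so that $B_0\ge\lambda_i'(\bar\theta)$ for all $i$.

**Proposition B.3.** Let $0<\theta\le\bar\theta$ and $\xi\le1/8$, and let $B\ge B_0$ and $R\ge1$ be integers. If $t^{\rm unc}<\Lambda'(\theta)-4RB$, then

$$m\ln\frac{mR}{8\xi}\le\psi(\theta)+\theta B+C(1+k/B^2).\tag{6}$$

*Proof.* Fix a scheme with delay $t=t^{\rm unc}$, and take the sets $A^j$ of Lemma B.1. For $1\le r\le R$, an *$r$-barrier* is an integer sequence $z_0<\dots<z_k$ with

$$|z_i-x_i+3rB|\le B\quad\text{for all } i.$$

Its *slots* are the pairs $(i,n)$ with $z_i<n<z_{i+1}$. Note that $z_0\le0$ and $z_k>t$.

Every journey uses a slot of every barrier. Indeed, take the first $i$ with $n_i<z_{i+1}$, which exists because $n_{k-1}<z_k$. If $i=0$, then $n_0>z_0$. Otherwise $n_i>n_{i-1}\ge z_i$.

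Let $F_{j,r}$ be the event that some $r$-barrier has no unerased slot in $A^j$. On hop $i$, the slots of all $r$-barriers lie in the open interval

$$(x_i-3rB-B,\ x_{i+1}-3rB+B).$$

This interval has length at most $3B$, so the intervals for different $r$ are disjoint. The sets $A^j$ are disjoint as well. Hence the $mR$ events $F_{j,r}$ depend on disjoint sets of states and are independent.

None of these events occurs if every $A^j$ contains a journey. Thus $\prod_{j,r}(1-\mathsf P(F_{j,r}))\ge1-4\xi$, which gives $\sum_{j,r}\mathsf P(F_{j,r})\le8\xi$. Fix an $r$ with $\sum_j\mathsf P(F_{j,r})\le8\xi/R$.

Put $z_0=-3rB$, and let $z_{i+1}$ be the first unerased slot of hop $i$ after $z_i$. The increments are distributed as the $G_i$. With probability $\pi$, this sequence is an $r$-barrier. All its slots are erased, so in that case $F_{j,r}$ holds for every $j$. By independence and the AM–GM inequality,

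$$\pi\le\prod_j\mathsf P(F_{j,r})\le\Big(\frac{8\xi}{mR}\Big)^m.$$

Lemma B.2 now gives (6). ∎

*Lower bound in Theorem 3.1.* Fix $\delta\in(0,1)$ and choose $\theta$ with $\psi(\theta)=(1-\delta)h$. As in Section IV-B, $\theta\le\bar\theta$ for a fixed $\bar\theta$. Take $R=m$ and $B=\lceil\sqrt\ell/\theta\rceil$, which tends to infinity.

The left side of (6) is $h-m\ln8=(1-o(1))h$. By (3), the right side is

$$(1-\delta)h+O(\sqrt\ell+m)=(1-\delta+o(1))h.$$

So (6) fails for large $k$. Using (2) and $mB=o(h/\theta)$, we obtain

$$t^{\rm unc}\ge\Lambda'(\theta)-4mB\ge\mu_k+(1-\delta-o(1))\,\tau_k(h).$$

Letting $\delta\downarrow0$ completes the proof. ∎

*Proof of Corollary 3.2.* We have $h/2\le m\ln(m/\xi)\le h$. Sufficiency in (a) therefore follows from Theorem 3.1.

For necessity, suppose that $h\ge\eta k$ along a subsequence, for some $\eta>0$. By (3), there is a fixed $\theta>0$ with $\psi(\theta)\le\eta k/4$. Take $R=1$ and $B=\lceil\sqrt k\rceil$. The left side of (6) is eventually at least $h/3$, and the right side is at most $\eta k/4+O(\sqrt k)$. So (6) fails, and

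$$t^{\rm unc}\ge\Lambda'(\theta)-O(\sqrt k)\ge\mu_k+c\theta k-O(\sqrt k)$$

along the subsequence. This proves (a).

For identical links with $h/k\to\infty$, the same argument works for every fixed $\theta<\ln(1/\epsilon)$. Since $\lambda_0'(\theta)=1/(1-\epsilon e^\theta)$ is unbounded, the IV is zero.

If $h/k\to\beta$, then Theorem 3.1 and (2) give $t^{\rm unc}/k\to\lambda_0'(\theta)$, where $\theta\lambda_0'(\theta)-\lambda_0(\theta)=\beta$. Substituting $v=1-\epsilon e^\theta$ gives (4). ∎

## Appendix C. Coding at the Ends: Proof of Theorem 3.3

Write $\mu_i=\sum_{l<i}\mathsf EG_l$. Every journey lies between two greedy walks. One starts at time $0$ and takes the next unerased slot on each hop. The other starts at time $t+1$ and runs backwards in the same way. Both have independent geometric increments.

By Kolmogorov's inequality, there is an event $\mathcal G$ of probability $1-O(k^{-1/3})$ on which every journey satisfies

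$$\mu_i-k^{2/3}\le n_i\le\mu_i+t-\mu_k+1+k^{2/3}\qquad\text{for all } i.\tag{7}$$

Each of these intervals contains at most $W=(t-\mu_k)^++2k^{2/3}+2$ slots.

Call a slot on hop $i$ *live* if it traces back to a source slot, its *origin*, and the trace satisfies (7) on hops $0,\dots,i$. Liveness and origins on hop $i$ are independent of $S_i$. Let $K_i$ count the distinct origins of live slots on hop $i$. Let $K_k$ count those of the unerased live slots on hop $k-1$. Then $W\ge K_0\ge\dots\ge K_k$.

Put $a=\ln k/(2\ln(1/\epsilon_-))$. At most $W/a$ origins have more than $a$ live copies on hop $i$. Each other origin loses all its live copies with probability at least $\epsilon_-^a=k^{-1/2}$. Therefore

$$\mathsf E[K_i-K_{i+1}]\ge k^{-1/2}\big(\mathsf EK_k-W/a\big).$$

Summing over $i$ gives $\mathsf EK_k\le W/a+W/\sqrt k\le CW/\ln k$.

Given states in $\mathcal G$, the decoder's observation is a function of $K_k$ binary source symbols. If $K_k<m$, the decoder errs with conditional probability at least $1/2$. Hence $\mathsf P\{K_k\ge m\}\ge1/2$ for large $k$, and Markov's inequality gives $m\le2\mathsf EK_k$. ∎

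## Appendix D. Converse for Linear Schemes: Proof of (5)

Fix a linear scheme with feedback, with delay $t$ and error probability below $\xi$. Given the states, $\hat M$ equals $\mathbf TM$ plus a constant, for some matrix $\mathbf T$. If $\mathbf T\ne\mathbf I$, the conditional error probability is at least $1/2$. Hence

$$\mathsf P\{\mathbf T\ne\mathbf I\}<2\xi.\tag{8}$$

In particular, $t\ge m$. We will prove that, for every integer $g\ge\ln k$,

$$t\ge c\min\{kg,\ m\ell_0/g\}.\tag{9}$$

Taking $g=\lceil\max\{\ln k,\sqrt{m\ell_0/k}\}\rceil$ then gives (5). To prove (9), we may assume that $t\le kg$.

**Step 1: Transfer matrices.** Regard the inputs to hop $i$ as a vector $X_i\in\mathbb F_2^t$, and keep only the linear parts of all maps. Then $X_0=\mathbf EM$ and $X_{i+1}=\mathbf R_iX_i$. The matrix $\mathbf E$ depends only on $S_0$, and $\mathbf R_i$ only on $(S_i,S_{i+1})$. Moreover, $\mathbf R_i$ is lower triangular, and its column $n$ vanishes when $S_i[n]=0$.

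Let $K=\lfloor(k-1)/2\rfloor$, and put $\mathbf H_i=\mathbf R_{2i+1}\mathbf R_{2i}$ for $0\le i<K$. Let $\mathbf D$ be the map from $X_{2K}$ to $\hat M$, so that

$$\mathbf T=\mathbf D\,\mathbf H_{K-1}\cdots\mathbf H_0\,\mathbf E.$$

For $i<K$, the states of hop $2i+1$ affect only the factor $\mathbf H_i$.

For $u\in\mathbb F_2^t$, let $\operatorname{st}(u)$, the *start* of $u$, be the index of its first nonzero coordinate, with $\operatorname{st}(0)=\infty$. Always $\operatorname{st}(\mathbf H_iu)\ge\operatorname{st}(u)$. If $\operatorname{st}(u)=n$ and hop $2i+1$ erases the slots $n,\dots,n+g-1$, then

$$\operatorname{st}(\mathbf H_iu)\ge n+g.\tag{10}$$

**Step 2: A finite family of erasure patterns.** Put $q=\lceil\epsilon_-^{-g}\ln(2k^2g)\rceil$. For each $i<K$, draw $q$ further independent copies of the states of hop $2i+1$. They give matrices $\mathbf H_i^1,\dots,\mathbf H_i^q$, and we write $\mathbf H_i^0=\mathbf H_i$.

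Since $g\ge\ln k$, we have $1+Kq\le e^{C_1g}$ for a constant $C_1$. Put

$$r=\Big\lfloor\frac{\ln(1/(4\xi))}{C_1g}\Big\rfloor .$$

Consider the following two properties.

- **(P1)** For every $i<K$ and $n\le t$, some copy of hop $2i+1$ erases all of $n,\dots,n+g-1$.
- **(P2)** $\mathbf D\,\mathbf H_{K-1}^{w_{K-1}}\cdots\mathbf H_0^{w_0}\,\mathbf E=\mathbf I$ for every word $(w_0,\dots,w_{K-1})$ with at most $r$ nonzero letters.

Property (P1) fails with probability at most $kt\exp(-q\epsilon_-^g)\le1/2$. Each product in (P2) has the same law as $\mathbf T$. By (8), property (P2) fails with probability less than $2\xi(1+Kq)^r\le1/2$. Fix a realization with both properties. The rest of the argument is deterministic.

**Step 3: Nested spans.** For $0\le i\le K$ and $0\le s\le r$, let $U_i^s\subseteq\mathbb F_2^t$ be the span of the columns of all products $\mathbf H_{i-1}^{w_{i-1}}\cdots\mathbf H_0^{w_0}\mathbf E$ with at most $s$ nonzero letters. Put $\mathbf D_i=\mathbf D\,\mathbf H^0_{K-1}\cdots\mathbf H^0_i$, with $\mathbf D_K=\mathbf D$. By (P2), $\mathbf D_i$ maps $U_i^s$ onto $\mathbb F_2^m$.

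For $i<K$ and $1\le s\le r$, we have

$$\mathbf H_i^wu\in U_{i+1}^s\quad\text{and}\quad\mathbf D_{i+1}\mathbf H_i^wu=\mathbf D_iu\tag{11}$$

in each of two cases:

- $u\in U_i^s$ and $w=0$;
- $u\in U_i^{s-1}$ and $w$ is arbitrary.

Indeed, (P2) gives (11) for the spanning columns, and (11) is linear in $u$.

Call $u_1,\dots,u_m\in U_i^s$ *admissible* if $\mathbf D_iu_1,\dots,\mathbf D_iu_m$ is a basis of $\mathbb F_2^m$. Let $\Phi_i^s$ be the maximum of $\sum_j\operatorname{st}(u_j)$ over admissible families. Then $0\le\Phi_i^s\le mt$.

Put $\kappa_i^s=\dim U_i^s-\dim U_i^{s-1}$. Then $\sum_{s=1}^r\kappa_i^s\le t$ for every $i$.

**Lemma D.1.** For $i<K$ and $1\le s\le r$,

$$\Phi_{i+1}^s\ge\Phi_i^s+g\,(m-\kappa_i^s).$$

*Proof.* Take a family attaining $\Phi_i^s$. Its starts are distinct. Otherwise, replacing $u_j$ by $u_j+u_{j'}$ for two vectors with equal starts would keep the family admissible and increase the sum.

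The nonzero vectors in a subspace of dimension $d$ have exactly $d$ different starts. So, for all but at most $\kappa_i^s$ indices $j$, there is $u_j'\in U_i^{s-1}$ with the same start as $u_j$. For such an index, write

$$\mathbf D_iu_j=\mathbf D_iu_j'+\mathbf D_i(u_j+u_j').$$

At least one term on the right lies outside the span of the other $m-1$ basis vectors. The second term cannot, since $u_j+u_j'$ starts later than $u_j$ and the family is maximal. We may therefore replace $u_j$ by $u_j'$ and still have a maximizer. Doing this for one index at a time gives a maximizer with at least $m-\kappa_i^s$ members in $U_i^{s-1}$.

To each of those members, apply a matrix $\mathbf H_i^w$ whose copy erases the $g$ slots beginning at that member's start. Such a matrix exists by (P1). Apply $\mathbf H_i^0$ to the remaining members.

By (11), the images form an admissible family in $U_{i+1}^s$. No start decreases, and by (10) at least $m-\kappa_i^s$ starts increase by $g$ or more. ∎

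**Step 4: Conclusion.** If $r\ge1$, summing Lemma D.1 over $i$ and $s$ gives

$$rmt\ \ge\ gK\,(rm-t).$$

Hence $t\ge gK/2$ or $t\ge rm/2$. The second alternative is trivially true when $r=0$.

In the first case, $t\ge ckg$. In the second case, $t\ge m$ and $\xi\le1/16$ give

$$3t\ge(r+1)m\ge\frac{m\ln(1/(4\xi))}{C_1g}\ge\frac{m\ell_0}{2C_1g}.$$

This proves (9), and hence (5). When $m\ell_0\ge k\ln^2k$, the minimum in (5) is $\sqrt{km\ell_0}$, which matches the upper bound of Section IV-C. The proof of Theorem 3.4 is complete. ∎
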